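# Errors-in-variables models: the computational cost of a positive semidefinite correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_0$ be an $n\times m$ design matrix with independent $N(0,A)$ rows, seen only through $X=X_0+W$. The columns of $W$ are independent $N(0,B)$ vectors, so the errors may be dependent across observations. The bias-corrected Gram matrix estimates $A$ on $d$-sparse vectors at the rate $\sqrt{d\log m/n}$. It is indefinite, and the Lasso built on it is nonconvex. Replacing it by a positive semidefinite matrix, for instance the Gram matrix of a cleaned data set, costs nothing statistically.

We show that this cannot in general be done in polynomial time, under the planted clique conjecture. Let $b_1\le\dots\le b_n\le1$ be the eigenvalues of $B$, and let $m\ge n^{3/2}$ be polynomial in $n$. Up to factors $n^{o(1)}$, the best rate of a polynomial time positive semidefinite estimator is
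$$\min_{k\le n}\Big\{\sqrt{d/k}+b_k\min\big(1,d/\sqrt n\big)\Big\}.$$
For nondegenerate errors of constant size, a polynomial gap appears as soon as $m$ exceeds a constant multiple of $n$. For $m\gtrsim n^2$ we also show that every Lasso with a normalized convex quadratic loss, whose correction is computed efficiently from $X$, has error at least $n^{-o(1)}\min(1,d/\sqrt n)$. This holds even when an oracle supplies the penalty and the support. The lower bounds apply to every efficiently simulable corruption acting independently on the columns, including missing data.

## 1. Introduction

Measurement error shrinks correlations, and corrections for this attenuation go back to Spearman [17]. There are two ways to make such a correction. One can change the estimating equations of each analysis. Alternatively, one can repair the data or their Gram matrix once, and then use methods designed for clean data. Regression calibration and imputation are of the second kind [5]. Since a Gram matrix is positive semidefinite, the second route requires a positive semidefinite estimate of the covariance.

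In high dimensions the first route is well understood. Consider
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W,\tag{1.1}$$
where $\beta^*\in\mathbb R^m$ is $d$-sparse, the rows of $X_0$ have covariance $A$, and the columns of $W$ are independent with covariance $B$. Extending Loh and Wainwright [12], Rudelson and Zhou [16] studied the corrected Gram matrix
$$\hat\Gamma=\tfrac1nX^TX-\tau_BI_m,\qquad \tau_B=\operatorname{tr}(B)/n .$$
They proved that it is uniformly close to $A$ on sparse vectors. They also proved that gradient descent on the resulting Lasso objective estimates $\beta^*$ at the rate $\sqrt{d\log m/n}$, for $d$ up to order $n/\log m$.

When $m>n$ and $\tau_B>0$, this objective is nonconvex. The CoCoLasso of Datta and Zou [7] restores convexity by projecting $\hat\Gamma$ onto the positive semidefinite cone, but its guarantees require $d^2\log m\lesssim n$. We ask whether a better repair can remove this restriction. Such a repair exists, but computing one is as hard as detecting a planted clique.

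### 1.1 The model and the method

The rows of $X_0$ are independent $N(0,A)$ vectors, where
$$A\in\mathcal A:=\{A:\tfrac12I_m\preceq A\preceq2I_m\}.$$
The noise $\epsilon\sim N(0,\sigma^2I_n)$ is independent of everything else, and $0\le\sigma\le1$.

Let $z_1,\dots,z_m\in\mathbb R^n$ be the columns of $X_0$. The observed columns $x_1,\dots,x_m$ are obtained by applying one random map, the *channel*, independently to each $z_j$. Dependence within a column is unrestricted. The channel is known to the statistician. The *additive model* is (1.1) with independent $N(0,B)$ columns in $W$.

**Definition 1.1.** Let $x$ be the output of the channel on input $z\sim N(0,I_n)$, and let $h(x)=E[z\mid x]$. Denote by $0\le\nu_1\le\dots\le\nu_n\le1$ the eigenvalues of $I_n-E\,h(x)h(x)^T$.

In the additive model $\nu_k=b_k/(1+b_k)$, where $b_1\le\dots\le b_n$ are the eigenvalues of $B$. If each entry is missing with probability $p$, independently of $X_0$, then $\nu_k=p$. If only signs are recorded, then $\nu_k=1-2/\pi$.

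We measure the error of a covariance estimator $G=G(X)$ in the norm that controls the restricted eigenvalue conditions of [12, 16]:
$$\|M\|_{(d)}=\max\{|u^TMv|:\ u,v\text{ are $d$-sparse unit vectors}\},\qquad \mathcal R(G)=\sup_{A\in\mathcal A}\big(E\|G-A\|_{(d)}^2\big)^{1/2}.$$

For regression we allow both terms of the quadratic loss to be corrected.

**Definition 1.2.** A *convex correction* is a pair $G\in\mathbb R^{m\times m}$, $H=(H_1,\dots,H_m)\in\mathbb R^{n\times m}$ computed from $X$ such that, for a constant $L\ge1$,
$$G\succeq0,\qquad 1/L\le G_{jj}\le L,\qquad \|H_j\|_2\le L\sqrt n\quad\text{for all }j.$$
An *associated Lasso* is any
$$\hat\beta\in\operatorname*{arg\,min}_{\operatorname{supp}\beta\subseteq T}\ \tfrac12\beta^TG\beta-\langle\hat\gamma,\beta\rangle+\lambda\|\beta\|_1,\qquad\hat\gamma=\tfrac1nH^Ty.\tag{1.2}$$
Here $\lambda\ge0$ and $T\supseteq\operatorname{supp}\beta^*$ may depend on the data and on the true parameters.

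Running the ordinary Lasso on a cleaned design $\tilde X$ corresponds to $H=\tilde X$ and $G=\tilde X^T\tilde X/n$. The CoCoLasso has $H=X$. Least squares on the true support is the case $\lambda=0$, $T=\operatorname{supp}\beta^*$.

With $\Delta=\hat\beta-\beta^*$, we add the estimation error and the prediction error:
$$\ell=\min\{1,\ \|\Delta\|_2+\|G^{1/2}\Delta\|_2\},\qquad\mathcal L(\hat\beta)=\sup\,(E\ell^2)^{1/2}.$$
The supremum is over $A\in\mathcal A$ and $d$-sparse $\beta^*$ with $\|\beta^*\|_2\le2$. We set $\ell=1$ if (1.2) has no minimizer.

### 1.2 Polynomial time algorithms

An algorithm is *efficient* if it runs in randomized time polynomial in $n$, possibly with advice depending on $n$. As is customary in reductions to Gaussian models, we treat arithmetic and sampling as exact; see [13] on discretization.

**Planted clique conjecture.** Fix $\kappa\in(0,1/2)$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $\lceil N^\kappa\rceil$ random vertices. For every efficient test, the sum of the two error probabilities has positive $\liminf$ as $N\to\infty$.

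### 1.3 Our contributions

For $B=I_n$ and $m\ge n^{3/2}$, our results on $\mathcal R$ read as follows, up to factors $n^{o(1)}$.

| | unlimited computation | polynomial time |
|---|---|---|
| any symmetric matrix | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| positive semidefinite | $\sqrt{d/n}$ | $\min(1,d/\sqrt n)$ |

Theorem 1 gives the reason: an efficient positive semidefinite estimator with the correct diagonal must attenuate certain weak correlations by the classical factor $1-\nu_1$. Theorems 2 and 3 deduce lower bounds for covariance estimation and regression under every channel. Theorem 4 determines the polynomial time rate for every error covariance $B$ with $\|B\|_2\le1$. Theorem 5 gives the corresponding upper bounds for regression.

### 1.4 Discussion

The closest statistical work is [7] and that of Fan, Jang, Sun and Zhou [8]. The latter authors compared projected and unprojected estimators numerically, and suggested that the projection loses information by shrinking off-diagonal entries. Theorem 1 shows that no efficient method avoids this shrinkage. Chandrasekher, El Alaoui and Montanari [6] showed that imputation followed by the Lasso can be rate optimal when the covariate distribution is known or suitably structured. Here $A$ is unknown and unstructured.

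Planted clique lower bounds in statistics were introduced by Berthet and Rigollet [2] for sparse principal components, and extended to Gaussian models in [9, 4, 3]. In those problems the algorithm must detect or locate a hidden set. Our estimator need do neither. Indeed, $\hat\Gamma$ is accurate on the hidden set and is trivial to compute, so hardness must come from positive semidefiniteness alone. We know of no earlier lower bound of this kind for measurement error. There is an analogy with the hardness of releasing private synthetic data [18].

The reduction uses the Gaussianization of Ma and Wu [13] and the random rotations of Brennan, Bresler and Huleihel [4]. It must also exploit very small distinguishing advantages. Amplifying these by embedding and resampling is an idea of Hirahara and Shimizu [10], developed through noise operators by Nagda and Raghavendra [14]. Lemmas 6 and 7 are Gaussian forms of that idea, and we prove them in full.

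**Notation.** We write $\|M\|_2$ for the operator norm and $\|M\|_{\max}$ for the largest absolute entry. The letters $c,C$ denote positive absolute constants, whose values may vary.

## 2. Assumptions and preliminary results

The parameters $m,d,\sigma$ and the channel may depend on $n$. We assume the following.

**(A1)** For a constant $a\in(0,1)$, we have $n^a\le d\le n/\log m$ and $3n\le m\le n^{1/a}$.

**(A2)** The planted clique conjecture holds, and the channel can be simulated efficiently.

Throughout the paper,
$$\eta=\sqrt{n/m}+1/n .$$

We now describe the hard instances. Fix $0<\delta\le a/12$ and an integer sequence $s=s(n)$, and let
$$\rho=n^{-1/2-\delta},\qquad 3\le s\le n^{1/2-\delta},\qquad m_0=\lceil s/\rho\rceil\le n.\tag{2.1}$$
Let $\xi_j$ be independent uniform signs, and let $g,g_1,g_2,\dots$ be independent $N(0,I_n)$ vectors. We call the column $z_j$

- *spiked* if $z_j=\sqrt\rho\,\xi_jg+\sqrt{1-\rho}\,g_j$;
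- *standard* if $z_j=g_j$;
- *reduced* if $z_j=\sqrt{1-\rho}\,g_j$.

Table 1 defines four laws of $(\xi,X_0)$, with expectations $E_s,E_2,E_0,E_Q$.

**Table 1.** The four laws used in the proofs.

| law | columns $1,2$ | $3,\dots,s$ | $s+1,\dots,\lfloor m/2\rfloor$ | the rest |
|---|---|---|---|---|
| $\mathbb P_s$ | spiked | spiked | standard | reduced |
| $\mathbb P_2$ | spiked | reduced | standard | reduced |
| $\mathbb P_0$ | standard | reduced | standard | reduced |
| $\mathbb Q$ | reduced | reduced | standard | reduced |

Given $\xi$, each law has independent $N(0,A)$ rows with $A\in\mathcal A$. Under $\mathbb P_s$ we have $A_{jj}=1$ and $A_{ij}=\rho\xi_i\xi_j$ for distinct $i,j\le s$. Put
$$V=\{1,2\}\cup\{s+1,\dots,\lfloor m/2\rfloor\},\qquad J=\{1,\dots,m\}\setminus V,\qquad r=|V|.$$
For large $n$ we have $r\ge m/3\ge n$ and $|J|\ge m/2$.

To *symmetrize* a procedure, permute the columns uniformly at random, run the procedure, and undo the permutation in its output. This preserves efficiency and does not increase $\mathcal R$ or $\mathcal L$.

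**Theorem 1 (Attenuation).** *Suppose (A1) and (A2) hold. Let $G\succeq0$ be an efficient symmetrized estimator with $\max_jG_{jj}\le L$. Then for all large $n$ and all $k\le n$,*
$$E_s[\xi_1\xi_2G_{12}]\le\rho\Big[(1-\nu_k)E_0G_{11}+\nu_k\sqrt{(k-1)E_0G_{12}^2}+C_1L\eta\Big]+10\sqrt{\frac{m_0}{m}E_QG_{12}^2},\tag{2.2}$$
*where $C_1$ is an absolute constant.*

For example, let $G$ be a correlation matrix, $k=1$, $B=\tau I_n$ and $m\ge n^3$. Then (2.2) says that a true correlation $\rho$ is reported, on average, as at most $\rho/(1+\tau)+o(\rho)$. This is what one gets by rescaling $X^TX$ and making no correction at all.

Sections 3 and 4 state the remaining theorems. Section 5 outlines the proof of Theorem 1, and Sections 6–8 prove Theorems 2–5. The technical lemmas are proved in the Appendix.

## 3. Main results on the statistical error

**Theorem 2 (Covariance estimation).** *Suppose (A1) and (A2) hold, and let*
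$$d_*=\min\big\{d,\ \sqrt n,\ (md/\sqrt n)^{1/3}\big\}.$$
*There is an absolute constant $C_0$ with the following property. For every $\delta>0$, every efficient estimator $G\succeq0$, all large $n$, and every $k$ with $\nu_k\ge C_0\eta$,*
$$\mathcal R(G)\ge\min\Big\{\frac18\sqrt{\frac dk},\ \ n^{-\delta}\,\nu_k\frac{d_*}{\sqrt n}\Big\}.$$

**Theorem 3 (Regression).** *Suppose (A1) and (A2) hold, and $\nu_1\ge\sqrt n\,\eta$. Let $\delta>0$. For every efficient convex correction, every associated Lasso $\hat\beta$, and all large $n$,*
$$\mathcal L(\hat\beta)\ge n^{-\delta}\,\nu_1\min\big(1,\ d/\sqrt n\big).$$

### 3.1 Discussions

1. If $m\ge n^{3/2}$, then $d_*=\min(d,\sqrt n)$. For fixed $\nu_1>0$ and $d\ge\sqrt n$, no efficient positive semidefinite estimator then converges at any polynomial rate. This covers imputed data, pooled multiple imputations, and synthetic data with any polynomial number of rows.

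2. For fixed $\nu_1>0$, Theorem 2 applies once $m/n$ exceeds a constant depending on $\nu_1$. Its bound then exceeds $\sqrt{d/n}$ by a factor of at least $n^{-o(1)}\min\{\sqrt d,(n/d)^{1/6}\}$. This range of $m$ is sharp up to a constant. In the additive model with $\|B\|_2\le1$ and $m\le cn$, we have $\|\hat\Gamma-A\|_2<1/2$ with high probability, so $\hat\Gamma$ is already positive definite.

3. For fixed $\nu_1>0$, Theorem 3 applies when $m\ge2n^2/\nu_1^2$, and it allows $\sigma=0$. If $G$ satisfies the Upper-RE condition of [12, 16] with bounded smoothness and tolerance $O(1/d)$, then $\ell\lesssim\|\Delta\|_2+\|\Delta\|_1/\sqrt d$. Such a correction therefore cannot reproduce the $\ell_1$ and $\ell_2$ guarantees of the nonconvex Lasso.

4. It is necessary that $(G,H)$ be computed without $y$. Otherwise one could solve the nonconvex problem first and write down a convex loss with that minimizer. Dantzig-type programs [1] keep the indefinite matrix $\hat\Gamma$ in their constraints and are not of the form (1.2).

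## 4. Matching bounds for additive measurement errors

We now consider the additive model with $\|B\|_2\le1$. Let $P_k$ be the projector onto eigenvectors of $B$ belonging to $b_1,\dots,b_k$, and put
$$S_k=\tfrac1kX^TP_kX,\qquad\tau_k=\tfrac1k\sum_{i\le k}b_i.$$
Let $G_\circ\succeq0$ minimize $\|G-(\hat\Gamma-\frac12I_m)\|_{\max}$ to within $1/n$. This is the projection of [7], applied after a shift, and it is a semidefinite program of polynomial size. Define
$$G^{(k)}=\frac{S_k+2\tau_kG_\circ}{1+2\tau_k},\qquad G_\star\in\operatorname*{arg\,min}_{G\succeq0}\|G-\hat\Gamma\|_{(d)}.$$
In $G^{(k)}$ the projection receives just enough weight to cancel the bias of $S_k$. The program defining $G_\star$ has size $m^{O(d)}$. Finally, let
$$\Phi=\min_{1\le k\le n}\Big\{\sqrt{d/k}+b_k\min\big(1,d/\sqrt n\big)\Big\}.$$

**Theorem 4.** *Consider the additive model with $\|B\|_2\le1$, under (A1).*

1. *Both $\hat\Gamma$ and $G_\star$ have $\mathcal R\le C\sqrt{d\log m/n}$.*
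2. *One of the efficient positive semidefinite estimators $I_m$, $S_k$, $G^{(k)}$, selected using only $(n,m,d,B)$, has $\mathcal R\le C\Phi\sqrt{\log m}$.*
3. *Suppose also that (A2) holds and $m\ge n^{3/2}$. For every $\delta>0$, every efficient $G\succeq0$ has $\mathcal R(G)\ge n^{-\delta}\Phi$ for all large $n$.*

**Theorem 5.** *Consider the additive model with $\|B\|_2\le1$, under (A1). There is a convex correction with an associated Lasso satisfying $\mathcal L\le C\sqrt{d\log m/n}$. There is an efficient one satisfying $\mathcal L\le C\Phi\sqrt{\log m}$. Both use $T=\{1,\dots,m\}$ and a penalty depending only on $(n,m,d,B)$.*

**The size of the errors.** Suppose the eigenvalues of $B$ are comparable, as for AR(1) errors with a fixed parameter. Then
$$\Phi\asymp\sqrt{d/n}+\tau_B\min(1,d/\sqrt n).$$
The second term dominates when $\tau_B\gg\max(d^{-1/2},\sqrt{d/n})$. Under its hypotheses, Theorem 3 shows that this term is also unavoidable in regression.

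**The dependence of the errors.** The cost is not determined by $\tau_B$. If $B$ has rank at most $n/2$, then $\Phi\asymp\sqrt{d/n}$, even when $\tau_B$ is of order one.

## 5. Outline for proof of Theorem 1

The proof has two parts. First, an efficient algorithm treats columns 1 and 2 in almost the same way whether or not they belong to a larger correlated group. Second, for an isolated pair, positive semidefiniteness forces attenuation. Only the first part uses (A2).

We need two laws of $(\xi_1,\xi_2,Y)$, where $Y$ is $n\times m_0$. Under $\bar{\mathbb P}$, columns 1, 2 and a uniformly random set of $s-2$ other columns are spiked, and the rest are reduced. Under $\bar{\mathbb Q}$ all columns are reduced. We assume (A1) in the three lemmas below.

**Lemma 6.** *Under (A2), every efficient $\psi$ with values in $[0,1]$ satisfies, for all large $n$,*
$$E_{\bar{\mathbb P}}\psi\le5E_{\bar{\mathbb Q}}\psi+5n^{-4}.$$

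**Lemma 7.** *Let $f=f(\xi_1,\xi_2,X_0)$ be efficient, with $|f|\le1$. Suppose its conditional mean given its input is invariant under permutations of the columns in $J$. Under (A2), for all large $n$,*
$$|E_sf-E_2f|\le10\sqrt{(m_0/m)\,E_Qf^2}+n^{-3}.$$

**Lemma 8.** *Let $G\succeq0$ be any symmetrized estimator with $\max_jG_{jj}\le L$. For all large $n$ and all $k\le n$,*
$$E_2[\xi_1\xi_2G_{12}]\le\rho\Big[(1-\nu_k)E_0G_{11}+\nu_k\sqrt{(k-1)E_0G_{12}^2}+CL\eta\Big].$$

*Proof of Theorem 1.* The function $f=\xi_1\xi_2G_{12}/L$ is computed from $(\xi_1,\xi_2,X_0)$ by simulating the channel and running $G$. It satisfies the hypotheses of Lemma 7. Combine Lemmas 7 and 8, and use $n^{-3}\le\rho\eta$. ∎

## 6. Proof of Theorem 2

It suffices to prove the bound with $3\delta$ in place of $\delta$, for $\delta\le a/12$. Take $s=\lfloor n^{-\delta}d_*\rfloor$, which satisfies (2.1) and $s\le d$. Put $\varepsilon=\mathcal R(G)$, and assume $\varepsilon\le\frac18\sqrt{d/k}$, since otherwise there is nothing to prove.

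If some $G_{jj}>3$, replace $G$ by $I_m$. This does not increase the loss, because in that case $\|G-A\|_{(d)}\ge1\ge\|I_m-A\|_{(d)}$. Then symmetrize. Theorem 1 now applies with $L=3$.

Under $\mathbb P_0$ and under $\mathbb Q$, the matrix $A$ is diagonal, and columns 1, 2 belong to a set of $d$ exchangeable columns. The corresponding block of $G-A$ has squared Frobenius norm at most $d\|G-A\|_{(d)}^2$. Hence
$$\max\{E_0G_{12}^2,\ E_QG_{12}^2\}\le\frac{\varepsilon^2}{d-1}\le\frac{2\varepsilon^2}d .$$
Also $E_0G_{11}\le1+\varepsilon$. With $C_0=12C_1$, the last two terms in the bracket of (2.2) are each at most $\nu_k/4$. Thus
$$E_s[\xi_1\xi_2G_{12}]\le\rho\Big(1+\varepsilon-\frac{\nu_k}2\Big)+15\varepsilon\sqrt{\frac{m_0}{md}}.\tag{6.1}$$

For a bound in the other direction, let $v=s^{-1/2}(\xi_1,\dots,\xi_s,0,\dots,0)^T$. Under $\mathbb P_s$,
$$\frac1s\sum_{i\ne j\le s}(\xi_i\xi_jG_{ij}-\rho)=v^T(G-A)v-\frac1s\sum_{j\le s}(G_{jj}-A_{jj})\ge-2\|G-A\|_{(d)}.$$
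By exchangeability, $E_s[\xi_1\xi_2G_{12}]\ge\rho-2\varepsilon/(s-1)\ge\rho-3\varepsilon/s$.

We have $\rho\le1/s$. By the definition of $d_*$, we also have $s^2m_0\le2s^3n^{1/2+\delta}\le md$ for large $n$. Comparison with (6.1) gives $\rho\nu_k/2\le19\varepsilon/s$. Therefore
$$\varepsilon\ge\nu_ks\rho/38\ge n^{-3\delta}\nu_kd_*/\sqrt n.\qquad\blacksquare$$

## 7. Proof of Theorem 3

We show that the linear term of (1.2) responds fully to the planted correlations, while the quadratic term is attenuated. An uncorrelated group of coefficients prevents the penalty from compensating for this mismatch.

Symmetrize the procedure, and let $\delta\le a/12$. Put
$$\nu=\nu_1,\qquad s=\lfloor n^{-4\delta}\min(d,\sqrt n)\rfloor,\qquad\theta=(s-1)\rho=o(1).$$
Then (2.1) holds, $2s\le d$, and $m_0\le2n^{1-3\delta}$. Since $\nu\ge n/\sqrt m+n^{-1/2}$,
$$\sqrt{m_0/m}+m^{-1/2}+n^{-3}+\rho\eta=o(\rho\nu).\tag{7.1}$$
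Constants in this section may depend on $L$.

Draw $X_0$ from $\mathbb P_s$, and let $v$ be as in Section 6. Let $u$ have independent uniform entries $\pm s^{-1/2}$ on $\{s+1,\dots,2s\}$ and zeros elsewhere, independently of $(\xi,X_0,G,H,\epsilon)$. Define
$$\beta^*=v+u,\qquad M=\tfrac1nH^TX_0,\qquad e=\hat\gamma-G\beta^*=(M-G)\beta^*+\tfrac1nH^T\epsilon .$$
Write $\alpha_G=E_0G_{11}\ge1/L$ and $\alpha_M=E_0M_{11}$.

**Step 1: expected entries.** We claim that, for $j\in\{1,s+1\}$,
$$E_sG_{jj}=\alpha_G+o(\rho\nu),\qquad E_sM_{jj}=\alpha_M+o(\rho\nu),\tag{7.2}$$
$$E_s[\xi_1\xi_2M_{12}]=\rho\alpha_M+o(\rho\nu),\qquad E_s[\xi_1\xi_2G_{12}]\le\rho(1-\nu)\alpha_G+o(\rho\nu).\tag{7.3}$$
The last bound is Theorem 1 with $k=1$, combined with (7.1).

For the others, note that $|M_{ij}|\le L\|z_j\|_2/\sqrt n$. Truncating $M_{ij}$ at $\pm2L$ therefore changes expectations by $O(e^{-cn})$. By Lemma 7 and (7.1), we may replace $E_s$ by $E_2$.

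Let $\Lambda^+$ and $\Lambda^-$ be the even and odd parts of the Mehler kernel, defined in Appendix A. By (A.2), for $f$ not involving $\xi$,
$$E_2f=E_0[f\Lambda^+(z_1,z_2)],\qquad E_2[\xi_1\xi_2f]=E_0[f\Lambda^-(z_1,z_2)].$$

We use the following averaging bound. Let $F$ be a random vector and $\varphi$ a vector-valued function such that $E_0\langle F,\varphi(z_1,z_i)\rangle$ is the same for all $i\in V\setminus\{1,s+1\}$. Given $z_1$, the vectors $\varphi(z_1,z_i)$ are independent and identically distributed. Averaging over $i$ and applying Cauchy–Schwarz gives
$$\Big|E_0\big\langle F,\ \varphi(z_1,z_2)-E_0[\varphi(z_1,z_2)\mid z_1]\big\rangle\Big|\le\Big(\frac{E_0\|F\|_2^2\;E_0\|\varphi(z_1,z_2)\|_2^2}{r-2}\Big)^{1/2}.\tag{7.4}$$

For (7.2), take $F=G_{jj}$ or $M_{jj}$, and $\varphi=\Lambda^+$, whose conditional mean is 1. For the first part of (7.3), take $F=H_1/\sqrt n$ and $\varphi=z_2\Lambda^-(z_1,z_2)/\sqrt n$, whose conditional mean is $\rho z_1/\sqrt n$. The required invariance follows from symmetrization. By (A.3), the right side of (7.4) is $O(m^{-1/2})$ in both cases. This proves the claim.

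**Step 2: the estimating equation is biased.** Terms linear in $u$ or in $\epsilon$ have mean zero. By (7.2), (7.3) and exchangeability,
$$E\langle u,e\rangle=\alpha_M-\alpha_G+o(\rho\nu),\qquad E\langle v,e\rangle\ge(1+\theta)(\alpha_M-\alpha_G)+\theta\nu\alpha_G-o(\theta\nu).$$
Thus $w=v-(1+\theta)u$ satisfies, for large $n$,
$$E\langle w,e\rangle\ge\theta\nu/(2L).\tag{7.5}$$

**Step 3: no penalty removes the bias.** Let $g_u=\|G^{1/2}u\|_2$ and $g_v=\|G^{1/2}v\|_2$. We show that
$$\langle w,e\rangle\le\ell\,\Xi,\qquad\text{where }\ \Xi=g_v+3g_u+2|\langle u,e\rangle|+2\langle w,e\rangle_+ .\tag{7.6}$$
This is immediate if $\ell>1/2$, so assume $\ell\le1/2$.

On the support of $\beta^*$, the optimality conditions for (1.2) give $e=G\Delta+\lambda\zeta$, where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta$. If $\zeta_j\ne\operatorname{sign}\beta_j^*$ for some $j\le2s$, then $|\Delta_j|\ge s^{-1/2}$. This happens for at most $s\ell^2$ indices. Therefore
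$$\langle u,\zeta\rangle\ge\sqrt s\,(1-2\ell^2)\ge\sqrt s/2,\qquad\langle w,\zeta\rangle\le\sqrt s-\langle u,\zeta\rangle\le2\ell^2\sqrt s\le4\ell^2\langle u,\zeta\rangle.$$
Also $\lambda\langle u,\zeta\rangle=\langle u,e\rangle-u^TG\Delta\le|\langle u,e\rangle|+\ell g_u$. It follows that
$$\langle w,e\rangle=w^TG\Delta+\lambda\langle w,\zeta\rangle\le\ell(g_v+2g_u)+4\ell^2\big(|\langle u,e\rangle|+\ell g_u\big),$$
which implies (7.6).

**Step 4: $E\Xi^2=O(1)$.** Expand $e=\hat\gamma-G(v+u)$ and discard the negative term $-g_v^2$ from $\langle w,e\rangle$. This gives
$$\Xi\le C\big(g_u+g_v+g_u^2+g_ug_v+|\langle u,\hat\gamma\rangle|+|\langle v,\hat\gamma\rangle|\big).$$
Averaging over the signs of $u$, we have $E[g_u^2\mid G,\xi]\le L$, $Eg_u^4\le3L^2$ and $E\|Hu\|_2^2\le L^2n$. By (7.3), $Eg_v^2\le2L$, and hence $E(g_ug_v)^2\le2L^2$. Theorem 1 with $k=1$, applied to $H^TH/n$, likewise gives $E\|Hv\|_2^2\le2L^2n$.

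Given $(\xi,u)$, the entries of $y$ are independent centered Gaussians of variance at most 4. Since $\|Hv\|_2^2\le sL^2n$ always,
$$E\langle v,\hat\gamma\rangle^2\le\frac8nE\|Hv\|_2^2+\frac{sL^2}nE\big[\|y\|_2^2\,;\ \|y\|_2^2>8n\big]=O(1).$$
The same argument applies to $u$. So $E\Xi^2=O(1)$.

By (7.5), (7.6) and Cauchy–Schwarz,
$$(E\ell^2)^{1/2}\gtrsim\theta\nu\gtrsim n^{-5\delta}\nu\min(1,d/\sqrt n).$$
This expectation averages over admissible pairs $(A,\beta^*)$, so it bounds $\mathcal L(\hat\beta)$ from below. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

## 8. Proof of Theorems 4 and 5

We use a standard deviation bound.

**Lemma 9.** *In the additive model with $\|B\|_2\le1$, let $1\le d'\le k/\log m$ and $t\ge1$. Each of the following holds with probability at least $1-m^{-t}$:*
$$\|S_k-A-\tau_kI_m\|_{(d')}\le Ct\sqrt{\frac{d'\log m}k},\qquad\max_u\Big|u^T\Big(\frac{X^Ty}n-A\beta^*\Big)\Big|\le Ct\sqrt{\frac{d\log m}n},$$
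*where $u$ ranges over $d$-sparse unit vectors.*

*Proof.* In an eigenbasis of $B$, the rows of $(X,y)$ are independent Gaussian vectors whose covariances have bounded norm. For fixed test vectors, each deviation is thus an average of independent centered subexponential variables. Apply Bernstein's inequality and a union bound over $1/4$-nets of the spheres of all supports. This involves at most $(9m)^{2d'}$ pairs of vectors in the first case, and $(9m)^d$ vectors in the second. ∎

### 8.1 Proof of Theorem 4

*Part 1.* Apply Lemma 9 with $k=n$ and integrate the tail. Since $A\succeq0$, we have $\|G_\star-A\|_{(d)}\le2\|\hat\Gamma-A\|_{(d)}$.

*Part 2.* Let $k$ attain the minimum in $\Phi$. If $k<d\log m$, then $\Phi\sqrt{\log m}\ge1$ and $I_m$ suffices. Otherwise, Lemma 9 gives $\mathcal R(S_k)\le C\sqrt{d\log m/k}+b_k$, which suffices if $d\ge\sqrt n$.

If $d<\sqrt n$, use the identity
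$$(1+2\tau_k)(G^{(k)}-A)=(S_k-A-\tau_kI_m)+2\tau_k\big(G_\circ-A+\tfrac12I_m\big).$$
The matrix $A-\frac12I_m$ is feasible for the program defining $G_\circ$. Hence
$$\|G_\circ-A+\tfrac12I_m\|_{(d)}\le d\,\big(2\|\hat\Gamma-A\|_{\max}+1/n\big).$$
Lemma 9, used with $d'=d$ and with $d'=1$, now gives
$$\mathcal R(G^{(k)})\le C\sqrt{d\log m/k}+Cb_k\,d\sqrt{\log m/n}.$$

*Part 3.* Every estimator has $\mathcal R\ge c\sqrt{d/n}$, even if $X_0$ is observed. To see this, apply Fano's inequality to $A=I_m+tvv^T$ with $t=c\sqrt{d/n}$. Here $v$ ranges over $e^{cd}$ unit vectors in $\mathbb R^d$ with pairwise absolute inner products at most $1/2$. The Kullback–Leibler divergences are at most $nt^2$.

Put $\vartheta=\min(1,d/\sqrt n)$. If $b_n\vartheta<\sqrt{d/n}$, then $\Phi\le2\sqrt{d/n}$ and we are done. Otherwise let $k$ be the least index with $b_k\vartheta\ge\sqrt{d/k}$. Then $k\ge d\ge2$, and
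$$\Phi\le2\sqrt{d/(k-1)}\le3\sqrt{d/k}\le3b_k\vartheta .$$

If $b_k\le4C_0n^{-1/4}$, then $\vartheta\le d^{1/2}n^{-1/4}$ gives $\Phi\le12C_0\sqrt{d/n}$, and again we are done. Otherwise $\nu_k\ge b_k/2\ge C_0\eta$, because $m\ge n^{3/2}$. Theorem 2 applies with $d_*/\sqrt n=\vartheta$, and yields $\mathcal R(G)\ge\min(\Phi/24,\ n^{-\delta}\Phi/6)$. Since $\delta$ is arbitrary, this proves the claim. ∎

### 8.2 Proof of Theorem 5

Take $H=X$. Let $G$ be $G_\star$ or the estimator in part 2 of Theorem 4. Replace $(G,H)$ by $(I_m,0)$ if Definition 1.2 fails with $L=4$. Let $\varepsilon$ be a large multiple of $\sqrt{d\log m/n}$ or of $\Phi\sqrt{\log m}$, respectively. Since $\ell\le1$, we may assume $\varepsilon\le1/144$.

By Lemma 9 and Section 8.1, the following hold with probability $1-C/m$:

- no replacement occurs;
- $\|G-A\|_{(d)}\le\varepsilon$;
- $|u^T(\hat\gamma-G\beta^*)|\le3\varepsilon$ for all $d$-sparse unit vectors $u$.

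Sorting coordinates by size writes any $\Delta$ as a sum of $d$-sparse vectors whose norms add up to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt d$. Set $\lambda=6\varepsilon/\sqrt d$ and $S=\operatorname{supp}\beta^*$. If the objective at $\beta^*+\Delta$ is no larger than at $\beta^*$, then
$$0\le\tfrac12\Delta^TG\Delta\le\langle\hat\gamma-G\beta^*,\Delta\rangle+\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le3\varepsilon\Big(4\|\Delta\|_2-\frac{\|\Delta_{S^c}\|_1}{\sqrt d}\Big).$$
Hence $\|\Delta\|_1\le5\sqrt d\|\Delta\|_2$, and so
$$\tfrac14\|\Delta\|_2^2\le\big(\tfrac12-36\varepsilon\big)\|\Delta\|_2^2\le\Delta^TG\Delta\le24\varepsilon\|\Delta\|_2.$$
Thus a minimizer exists, and every minimizer has $\ell\le144\varepsilon$. The exceptional event contributes at most $C/m\le C\varepsilon^2$ to $E\ell^2$. ∎

## 9. Conclusion

Correcting an estimating equation and repairing the Gram matrix attain the same statistical rate in errors-in-variables models. Under the planted clique conjecture, only the first attains it in polynomial time, unless the errors are small in a large number of directions. The restriction $d\lesssim\sqrt n$ in the theory of the CoCoLasso is therefore shared by every efficient convex correction in the range of Theorem 3.

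Our lower bounds determine polynomial exponents, and leave logarithmic factors open. We have not determined the exact covariance rate for all $d$ when $m<n^{3/2}$. We also do not know whether Theorem 3 extends to $n\ll m\ll n^2$.

## Appendix A. Some auxiliary results

**Hypercontractivity** [11, Chapter 5]. Let $Z,Z'$ be independent standard Gaussian vectors, and let $U_tF(Z)=E[F(tZ+\sqrt{1-t^2}Z')\mid Z]$. For $q\ge2$,
$$\|U_tF\|_{L^q}\le\|F\|_{L^{1+t^2(q-1)}}.$$
A polynomial $F$ of degree $l$ satisfies $\|F\|_{L^q}\le(q-1)^{l/2}\|F\|_{L^2}$.

**Mehler's formula** [11, Chapter 4]. Let $\Psi_l(z)$ be the vector of orthonormal Hermite polynomials of total degree $l$ on $\mathbb R^n$. It has at most $n^l$ entries. Put $K_l(z,z')=\langle\Psi_l(z),\Psi_l(z')\rangle$, so that $K_1(z,z')=\langle z,z'\rangle$. For independent standard $z,z'$, hypercontractivity gives
$$\|K_l\|_{L^q}\le(q-1)^ln^{l/2},\qquad\big\|\,\|\Psi_l\|_2\big\|_{L^q}\le(q-1)^{l/2}n^{l/2}.\tag{A.1}$$

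A pair of standard Gaussian vectors with cross-covariance $tI_n$ has density $\Lambda_t=\sum_{l\ge0}t^lK_l$ relative to an independent pair. Put $\Lambda^\pm=\frac12(\Lambda_\rho\pm\Lambda_{-\rho})$. Then
$$\frac{d\mathbb P_2}{d\mathbb P_0}=\Lambda^+(z_1,z_2)+\xi_1\xi_2\Lambda^-(z_1,z_2),\tag{A.2}$$
and, for large $n$,
$$\|\Lambda^\pm\|_{L^4}\le\sum_{l\ge0}(3\rho\sqrt n)^l\le2.\tag{A.3}$$

**Random matrices.** Let $N$ have $r\ge2$ independent rows $N_i$ with common second moment matrix $\Sigma$. Rudelson's inequality [15], in the form of [19, Theorem 5.48], states that
$$(E\|N\|_2^2)^{1/2}\le\sqrt{r\|\Sigma\|_2}+C\big(\log r\cdot E\max_i\|N_i\|_2^2\big)^{1/2}.\tag{A.4}$$
If the rows lie in $\mathbb R^n$, have bounded subgaussian norm, and $r\ge n$, then [19, Remark 5.40]
$$E\|r^{-1}N^TN-\Sigma\|_2\le C\sqrt{n/r}.\tag{A.5}$$

## Appendix B. Proof of Lemma 6

Suppose the inequality fails for infinitely many $n$. Replace $\psi$ by $\max(\psi,n^{-4})$. Along this sequence,
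$$E_{\bar{\mathbb P}}\psi\ge5p_0,\qquad\text{where }p_0:=E_{\bar{\mathbb Q}}\psi\ge n^{-4}.$$
We construct a planted clique test with vanishing error, for $N=2n$ and $\kappa=(1-\delta)/2$.

**Step 1: Gaussian entries.** Take the $n\times n$ adjacency block between the two halves of the vertex set. Let $\chi,\chi'\in\{0,1\}^n$ indicate its clique rows and columns; both are zero under the null. Under the alternative, the expected number of clique columns among the first $m_0$ is at least $sn^{\delta/2}/2$. By Chebyshev's inequality, with probability $1-o(1)$ there are at least $s$ of them, and $\|\chi\|_2^2\ge n^\kappa/4$. Condition on such a pair $(\chi,\chi')$.

Let $\mu=1/\log n$, and let $\phi$ be the standard normal density. Replace each 1 by an $N(\mu,1)$ variable. Replace each 0 by a variable with density proportional to $(2\phi(x)-\phi(x-\mu))_+$, generated by rejection sampling. The discarded negative part has mass at most $e^{-c\log^2n}$. Up to total variation $o(1)$, the result is therefore
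$$Y=\mu\chi\chi'^T+Z,$$
where $Z$ has independent standard Gaussian entries. We work with this law.

**Step 2: a map to $\bar{\mathbb P}$ or $\bar{\mathbb Q}$.** Let $t=1/\log^2n$, and let $Y'=tY+\sqrt{1-t^2}Z'$ with a fresh Gaussian matrix $Z'$.

A *guess* is a tuple $\omega=(k,i,j,l)$ with $1\le k\le n$ and $1\le i<j\le l\le m_0$. There are at most $n^4$ guesses. The guess is *correct* if $k=\|\chi\|_2^2$ and $i,j,l$ are the first, second and $s$-th clique columns.

Define a random map $\mathcal T_\omega$ as follows. Draw $g\sim N(0,I_n)$, a Haar orthogonal matrix $O$, and a Gaussian matrix $Z''$. Form
$$\sqrt{1-\rho}\;O\big(\zeta Y'+\sqrt{1-\zeta^2}\,Z''\big),\qquad\zeta=\min\Big\{1,\ \sqrt{\frac\rho{1-\rho}}\,\frac{\|g\|_2}{t\mu\sqrt k}\Big\}.$$
Multiply the columns by independent uniform signs. Keep the first $l$ columns, move $i$ and $j$ to the front, append $m_0-l$ fresh reduced columns, and shuffle the last $m_0-2$ columns. Output this matrix together with the signs used for $i$ and $j$.

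Under the null, $\mathcal T_\omega(Y')$ has law $\bar{\mathbb Q}$ for every guess.

Under the alternative, consider the correct guess. The minimum defining $\zeta$ equals 1 only if $\|g\|_2^2\ge n^{1+\delta/2}/(8\log^6n)$. For large $n$ this has probability at most $e^{-n}$. Without that cap, each clique column has signal $\sqrt\rho\,\|g\|_2\,O\chi/\|\chi\|_2$, and $\|g\|_2\,O\chi/\|\chi\|_2\sim N(0,I_n)$. The noise has independent $N(0,1-\rho)$ entries and is independent of $(g,O)$. So the output is within total variation $e^{-n}$ of $\bar{\mathbb P}$.

**Step 3: concentration.** Let $\pi_\omega=E[\psi(\mathcal T_\omega(Y'))\mid Y]$. Under either hypothesis, $\pi_\omega=U_tF(Z)$ for a function $F$ with values in $[n^{-4},1]$. Take $q=\log^2n$. By hypercontractivity,
$$\|\pi_\omega\|_{L^q}\le(EF)^{1/(1+t^2q)}\le n^{4t^2q}\,EF=e^{4/\log n}\,E\pi_\omega.\tag{B.1}$$

Under the null, $E\pi_\omega=p_0$. Markov's inequality gives
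$$P(\pi_\omega>2p_0)\le(e^{4/\log n}/2)^q=o(n^{-4}).$$
Hence $\max_\omega\pi_\omega\le2p_0$ with probability $1-o(1)$.

Under the alternative, the correct guess has $E\pi_\omega\ge5p_0-e^{-n}$. By (B.1), its variance is $o((E\pi_\omega)^2)$. Hence $\pi_\omega\ge4p_0$ with probability $1-o(1)$.

Estimate each $\pi_\omega$ from $n^9$ independent runs with $Y$ fixed. By Hoeffding's inequality, all errors are below $p_0/2$ with probability $1-o(1)$. Report a clique if some estimate exceeds $3p_0$. This efficient test has vanishing error along the sequence, contradicting (A2). ∎

## Appendix C. Proof of Lemma 7

Choose $T=\lfloor|J|/(m_0-2)\rfloor\ge m/(4m_0)$ disjoint blocks $J_1,\dots,J_T\subseteq J$ of size $m_0-2$, with $\{3,\dots,s\}\subseteq J_1$. Write $\Omega=(\xi_1,\xi_2,z_1,z_2)$, and set
$$D_t=E_Q[f\mid\Omega,z_{J_t}]-E_Q[f\mid\Omega].$$
By invariance, $D_t=D(\Omega,z_{J_t})$ for a single function $D$, which is symmetric in the columns of the block.

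Under $\mathbb Q$ the blocks are independent given $\Omega$. So the $D_t$ are orthogonal, and $E_Q[fD_t]=E_QD_t^2$. Bessel's inequality gives
$$E_{\bar{\mathbb Q}}D^2\le E_Qf^2/T .$$

The columns outside $\{1,2\}\cup J_1$ have the same law under $\mathbb P_s$, $\mathbb P_2$ and $\mathbb Q$, and are independent of the others. Therefore
$$E_sf-E_2f=E_{\bar{\mathbb P}}D .$$

Both conditional expectations defining $D$ can be simulated by drawing the missing columns. With $n^8$ draws for each, we obtain an efficient $\hat D\in[-2,2]$ satisfying $E|\hat D-D|\le2n^{-4}$ on every input. Lemma 6, applied to $|\hat D|/2$, yields
$$|E_sf-E_2f|\le E_{\bar{\mathbb P}}|D|\le5E_{\bar{\mathbb Q}}|D|+22n^{-4}\le10\sqrt{(m_0/m)E_Qf^2}+n^{-3}.\qquad\blacksquare$$

## Appendix D. Proof of Lemma 8

By (A.2),
$$E_2[\xi_1\xi_2G_{12}]=\sum_{l\text{ odd}}\rho^l\,E_0[G_{12}K_l(z_1,z_2)].\tag{D.1}$$
Under $\mathbb P_0$, the $r$ columns in $V$ are independent and standard, and they are jointly exchangeable with the entries of $G$. Let $G_V$ be the corresponding block of $G$. Positive semidefiniteness enters through the inequality
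$$|\operatorname{tr}(G_VN)|\le\operatorname{tr}(G_V)\,\|N\|_2\qquad\text{for every symmetric }N.\tag{D.2}$$

**The linear term.** Put $h_j=h(x_j)$. Given $X$, the vectors $z_1,z_2$ are independent of each other and of $G$, with means $h_1,h_2$. Thus
$$E_0[G_{12}\langle z_1,z_2\rangle]=E_0[G_{12}\langle h_1,h_2\rangle].$$

Let $P$ project onto the top $k-1$ eigenvectors of $R=E_0h_1h_1^T$, and set
$$\tilde h_j=\sqrt{1-\nu_k}\,Ph_j+(I-P)h_j .$$
Then $E_0\tilde h_j\tilde h_j^T\preceq(1-\nu_k)I_n$, and
$$\langle h_1,h_2\rangle=\langle\tilde h_1,\tilde h_2\rangle+\nu_k\langle Ph_1,Ph_2\rangle .$$
We have $E_0\langle Ph_1,Ph_2\rangle^2=\operatorname{tr}(PRP)^2\le k-1$. By Cauchy–Schwarz, the second summand contributes at most $\nu_k\sqrt{(k-1)E_0G_{12}^2}$.

For the first summand, Jensen's inequality gives $E_0e^{\langle b,\tilde h_j\rangle}\le e^{\|b\|_2^2/2}$ for all $b\in\mathbb R^n$, so (A.5) applies. Sum over ordered pairs in $V$, add the nonnegative diagonal terms, and use (D.2):
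$$r(r-1)E_0[G_{12}\langle\tilde h_1,\tilde h_2\rangle]\le E_0\Big[\operatorname{tr}(G_V)\,\Big\|\sum_{j\in V}\tilde h_j\tilde h_j^T\Big\|_2\Big]\le r^2\Big[(1-\nu_k)E_0G_{11}+CL\sqrt{n/r}\Big].$$
Since $r\ge m/3$, we conclude that
$$E_0[G_{12}K_1(z_1,z_2)]\le(1-\nu_k)E_0G_{11}+\nu_k\sqrt{(k-1)E_0G_{12}^2}+CL\eta.\tag{D.3}$$

**The higher terms.** Fix $l\ge3$. Let $N$ be the $r\times r$ matrix with zero diagonal and off-diagonal entries $K_l(z_i,z_j)$, for $i,j\in V$. By exchangeability and (D.2),
$$|E_0[G_{12}K_l(z_1,z_2)]|\le\frac{L}{r-1}E\|N\|_2 .$$

The matrix $N$ is four times the average, over uniformly random $I\subseteq V$, of its restriction to $I\times I^c$ padded with zeros. Hence $E\|N\|_2\le4E\|\tilde N\|_2$, where $\tilde N_{ij}=K_l(z_i,z_j')$ and the $z_j'$ are independent copies of the $z_j$.

Let $\Psi'$ be the matrix with the isotropic rows $\Psi_l(z_j')$. Given $\Psi'$, the rows of $\tilde N$ are independent with second moment matrix $\Psi'\Psi'^T$. Apply (A.4) first to $\tilde N$, conditionally on $\Psi'$, and then to $\Psi'$:
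$$(E\|\tilde N\|_2^2)^{1/2}\le r+C\sqrt{r\log r}\,\Big[\big(E\max_j\|\Psi_l(z_j')\|_2^2\big)^{1/2}+\big(E\max_{i,j}\tilde N_{ij}^2\big)^{1/2}\Big].$$
By (A.1) with $q=\log r$, the bracket is at most $C(\sqrt n\log r)^l$.

Now $\rho\sqrt n=n^{-\delta}$ and $\log r=O(\log n)$. Summing the geometric series gives, for large $n$,
$$\sum_{l\ge3}\rho^l\,|E_0[G_{12}K_l(z_1,z_2)]|\le CL\Big[\rho^3+\sqrt{\frac{\log r}r}\,(\rho\sqrt n\log r)^3\Big]\le CL\rho\eta .$$
Together with (D.1) and (D.3), this proves the lemma. ∎
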